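# No Maximization Bias for Truncated Q without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

**Truncated Q** is an action-value function for offline opponent modeling that predicts returns over a shortened horizon. The main theorem of Jing et al. (2025) bounds from below the probability that its greedy action is correct. Their proof rests on Vapnik–Chervonenkis (VC) theory. We prove the theorem in the same setting and with the same constants, using one algebraic identity and one application of Hoeffding's inequality. At a fixed input, the excess squared loss is affine in the label. A single rescaled sample mean therefore controls the error of the learned network, however large the network class is.

## 1. Introduction

In **O**ffline **O**pponent **M**odeling (**OOM**), an agent learns from recorded games how to respond to other agents (Jing et al., 2024). Jing et al. (2025) improve such an agent by acting greedily with respect to a learned Truncated Q. Their Theorem 3.1 supports this design by bounding the **N**o **M**aximization **B**ias (**NMB**) probability, the probability that the learned and true values select the same action.

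The difficulty is that the learned parameter depends on the data, so a concentration bound for a fixed parameter does not apply to it. The original proof, the only one we know of, handles this with a uniform deviation bound over the whole loss class. It then bounds the annealed entropy of that class by its VC dimension.

We show that both steps can be dropped. At a given input, the network outputs one real number, which factors out of the random part of the excess loss. What remains is a sample mean that does not involve the network. Sec. 2 fixes the setting, Sec. 3 states the results, and Sec. B contains the complete proofs.

## 2. Preliminaries

We write [J] for Jing et al. (2025). An *input* $x=(o^1,a^1,a^{-1},D)$ consists of the self-agent's observation and action, the opponents' action, and the in-context data. We call $(o^1,a^{-1},D)$ its *context*. There are $N:=|\mathbb O^1||\mathbb A||\mathcal D|<\infty$ inputs.

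Fix a horizon $\mathsf h$. Let $\mathsf G_{\mathsf h}$ be the return over the next $\mathsf h$ steps, and let $\mu(x):=\mathbb E[\mathsf G_{\mathsf h}\mid x]$. The network $\breve Q_{\mathsf h}(x;\omega)$, $\omega\in\Omega$, has loss

$$\mathfrak L(x,G;\omega):=(\breve Q_{\mathsf h}(x;\omega)-G)^2 .$$

Let $\mathcal R_{\rm emp}(x|\omega)$ be the average of this loss over the labels $G$ observed at $x$.

The hypotheses of the theorem appear inside its proof in [J]. We list them with the places where they enter.

- **(A1) Sampling** ([J], Eqs. (10), (14), (16)). At each $x$, the dataset $\mathbb T$ has a fixed number $l(x)\ge l_{\min}\ge1$ of independent labels, distributed as $\mathsf G_{\mathsf h}$ given $x$. As in their Eq. (10), $|\mathbb T|=\sum_x l(x)$.
- **(A2) Bounded loss** ([J], after Eq. (8)). Over all inputs, parameters and possible labels, the loss has infimum $A(\mathsf h)$ and finite supremum $B(\mathsf h)$. Set $\Delta(\mathsf h):=B(\mathsf h)-A(\mathsf h)$.
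- **(A3) Zero bias** ([J], after Eq. (23)). The population risk minimizer $\omega^*$ satisfies $\breve Q_{\mathsf h}(\cdot\,;\omega^*)=\mu$.
- **(A4) Fitting rule** ([J], Eqs. (18), (19)). The learned parameter $\omega^+$ minimizes $\max_x[\mathcal R_{\rm emp}(x|\omega)-\mathcal R_{\rm emp}(x|\omega^*)]$. This objective vanishes at $\omega^*$, so
$$\mathcal R_{\rm emp}(x|\omega^+)\le\mathcal R_{\rm emp}(x|\omega^*)\quad\text{for every }x.\tag{1}$$
- **(A5) Gap** ([J], Eqs. (25), (26)). In each context, the expected return $\mu$ of the best action exceeds that of every other action by at least $U>0$.

For a given context, the *Empirical Risk NMB Probability* is

$$f(\mathsf h):=P\Big(\arg\max_{a^1}\breve Q_{\mathsf h}(x;\omega^+)=\arg\max_{a^1}\mu(x)\Big).$$

We use one external result.

**Hoeffding's inequality** (Hoeffding, 1963, Thm. 2). *Let $\bar Y$ be the mean of $n$ independent random variables, each taking values in an interval of length $c>0$. For every $u>0$,*

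$$P(|\bar Y-\mathbb E\bar Y|\ge u)\le 2\exp(-2nu^2/c^2).$$

## 3. Methodology

### 3.1. Reduction to One Sample Mean

Expanding the squares in Eq. (1) bounds the prediction error at $x$ in terms of the error of the sample mean at $x$. Applying Hoeffding's inequality to the labels would then give a bound involving the range of the *labels*. The theorem involves the range $\Delta(\mathsf h)$ of the *loss*, which can be much smaller. For example, labels $\pm1$ and predictions in $[-\varepsilon,\varepsilon]$, with $\varepsilon<1$, give a loss range of $4\varepsilon$.

We therefore multiply the labels at $x$ by the largest prediction error that the class can make there. The same expansion shows that the rescaled labels have range at most $\Delta(\mathsf h)$. This yields the constants of [J] with no case analysis.

### 3.2. The Guarantee for Truncated Q

**Theorem 3.1** (Jing et al., 2025). *Assume (A1)–(A5), and let $S$ be the VC dimension of the loss class. Suppose that $\eta_0$ solves*

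$$\Delta(\mathsf h)\left(\sqrt{\frac{S(\ln\frac{2|\mathbb T|}{S}+1)+\ln\frac{4N}{\eta_0}}{l_{\min}}+\frac1{l_{\min}}}+\sqrt{\frac{\ln\frac{N}{\eta_0}}{2l_{\min}}}\right)=\frac{U^2}{4}.\tag{2}$$

*Then $f(\mathsf h)\ge1-2\eta_0$ in every context. For bounded rewards and network outputs of size $O(\mathsf h)$, we have $\Delta(\mathsf h)=O(\mathsf h^2)$.*

The output condition in the last sentence is tacit in [J]. It costs no generality, because the conclusion $\Delta(\mathsf h)=O(\mathsf h^2)$ implies it (see the remark in Sec. B.2). The notation is collected in Sec. B.1 and the proof is in Sec. B.2.

Omitting the rescaling gives a companion bound that needs no control of the network outputs.

**Proposition 3.2.** *Assume (A1) and (A3)–(A5), with rewards in $[-R,R]$ for some $R>0$. In every context,*

$$f(\mathsf h)\ge1-2|\mathbb A^1|\exp\Big(-\frac{l_{\min}U^2}{32R^2\mathsf h^2}\Big).$$

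The proof is in Sec. B.3.

## 4. Comparative Analysis

**Question 1.** *In what sense is the proof simpler?*

| Task | Proof in [J] | Proof in Sec. B.2 |
|---|---|---|
| Handle the data dependence of $\omega^+$ | Vapnik's uniform deviation theorem (their Lemma B.1) | Expand a square |
| Control the size of the class | VC bound on annealed entropy (their Lemma B.2) | Not needed |
| Control a fixed sample mean | Hoeffding's inequality | Hoeffding's inequality |
| Pass from risk to prediction error | Three-term risk split, then bias–variance decomposition | Not needed |
| Identify the best action | Gap $U$ | Gap $U$ |

The proof of the main bound never uses population risks, and no other theorem replaces the two lemmas.

**Question 2.** *Is any strength lost?*

No. With probability at least $1-2\eta_0$, the proof gives the correct action in all contexts simultaneously. It uses the first square root in Eq. (2) only through the fact that it is at least the second. The theorem therefore remains true when the first root is replaced by a copy of the second, which removes $S$ and $|\mathbb T|$ from the statement.

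## 5. Discussion

**Summary.** The NMB theorem follows from the fact that the excess squared loss is affine in the label. This fact bounds both the learned error and the range of the rescaled labels. Scalar concentration then completes the proof.

**Limitations and future work.** We inherit the idealizations of [J]: finitely many inputs, independent labels at each input, zero bias, and a fitting rule that refers to $\omega^*$. In [J], (A4) is adopted as involving no loss of generality. We list it as a hypothesis, since neither proof treats minimization of the pooled empirical risk over an arbitrary class.

Our argument applies to any learner that satisfies Eq. (1). This includes pooled minimization whenever the class lets the predictions at different inputs vary independently. The general pooled case would need a separate analysis.

## A. Related Work

**Horizon Truncation.** The theorem, its hypotheses, Eq. (1) and the closing gap argument are due to Jing et al. (2025), who build on Vapnik (1998). Earlier, Jiang et al. (2015) showed that a shorter planning horizon can help when the model is estimated from data.

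**Least Squares.** Comparing a fitted value with the truth and expanding the square is the classical *basic inequality* (see van de Geer, 2000). Our Step 1 is its one-dimensional case. The rule (A4) resembles minimax regret optimization (Agarwal & Zhang, 2022), with one distribution per input.

**Best-Arm Identification.** Combining Hoeffding's inequality, a union bound and a gap is the standard analysis of uniform sampling in bandits (Even-Dar et al., 2006). Our Step 3 and Prop. 3.2 follow that pattern. Our contribution is to observe that these classical tools, with the rescaling in Step 2, prove the full theorem of [J].

## B. Detailed Theoretical Analysis

### B.1. Explanations of Notations

| Notation | Description |
|---|---|
| $\mathbb O^1,\ \mathbb A^1$ | Observation and action sets of the self-agent |
| $\mathbb A,\ \mathcal D$ | Set of joint actions and set of in-context data |
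| $\mu(x),\ \bar G(x)$ | True mean and sample mean of the labels at $x$ |
| $S$ | VC dimension of the sets $\{(x,G):\mathfrak L(x,G;\omega)\ge\phi\}$, for $\omega\in\Omega$, $\phi\in\mathbb R$ |

The term $S(\ln\frac{2|\mathbb T|}{S}+1)$, read as $0$ when $S=0$, is nonnegative. This is implicit in [J], where the term bounds an entropy, and it can be checked directly. The loss is convex in $G$, so among three points with the same $x$, none of the sets above contains only the middle one. Hence $S\le2N\le2|\mathbb T|$.

### B.2. Proof of Thm. 3.1

*Proof.* We may assume $\eta_0<1/2$. Write $\Delta=\Delta(\mathsf h)$, which is positive by Eq. (2), and set

$$u:=\Delta\sqrt{\frac{\ln(N/\eta_0)}{2l_{\min}}}.$$

The first root in Eq. (2) is at least the second, so $2u\le U^2/4$.

Fix an input $x$, and write $\mu=\mu(x)$ and $\bar G=\bar G(x)$. Define

$$e_\omega:=\breve Q_{\mathsf h}(x;\omega)-\mu,\qquad \rho:=\sup_{\omega\in\Omega}|e_\omega|.$$

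The number $\rho$ is finite by (A2) and does not depend on the data. By (A3) and (A2), for every $\omega$ and every possible label $G$ at $x$,

$$\mathfrak L(x,G;\omega)-\mathfrak L(x,G;\omega^*)=e_\omega^2-2e_\omega(G-\mu)\ \in\ [-\Delta,\Delta].\tag{3}$$

**Step 1: Average.** Average the identity in Eq. (3) over the labels observed at $x$, with $\omega=\omega^+$. By Eq. (1), the result is at most $0$. Hence

$$e_{\omega^+}^2\le2e_{\omega^+}(\bar G-\mu)\le2\,|\rho\bar G-\rho\mu|.\tag{4}$$

**Step 2: Subtract.** Subtracting Eq. (3) at two possible labels $G,G'$ gives $|e_\omega|\,|G-G'|\le\Delta$. Taking the supremum over $\omega$ gives $|\rho G-\rho G'|\le\Delta$. The rescaled labels $\rho G$ thus lie in an interval of length $\Delta$.

**Step 3: Concentrate.** By (A1) and Hoeffding's inequality,

$$P\big(|\rho\bar G-\rho\mu|\ge u\big)\le2\exp(-2l_{\min}u^2/\Delta^2)=2\eta_0/N.$$

Outside this event, Eq. (4) gives $e_{\omega^+}^2<2u\le U^2/4$. By a union bound over the $N$ inputs, with probability at least $1-2\eta_0$,

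$$|\breve Q_{\mathsf h}(x;\omega^+)-\mu(x)|<U/2\quad\text{for every }x.$$

By (A5), the best action then has strictly the largest prediction in every context. Therefore $f(\mathsf h)\ge1-2\eta_0$.

Finally, suppose that rewards lie in $[-R,R]$ and $|\breve Q_{\mathsf h}|\le C\mathsf h$. Then $|\mathsf G_{\mathsf h}|\le R\mathsf h$, so $\Delta(\mathsf h)\le B(\mathsf h)\le(C+R)^2\mathsf h^2$. $\square$

**Remark.** The output condition is necessary for the last claim. Taking expectations in Eq. (3) gives $e_\omega^2\le\Delta(\mathsf h)$, and so $|\breve Q_{\mathsf h}|\le R\mathsf h+\sqrt{\Delta(\mathsf h)}$. This is $O(\mathsf h)$ whenever $\Delta(\mathsf h)=O(\mathsf h^2)$.

### B.3. Proof and Intuitive Analysis of Prop. 3.2

*Proof.* The first inequality in Eq. (4) does not use (A2), and it implies $|e_{\omega^+}|\le2|\bar G-\mu|$. The labels lie in an interval of length $2R\mathsf h$, so Hoeffding's inequality gives

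$$P(|e_{\omega^+}|\ge U/2)\le P(|\bar G-\mu|\ge U/4)\le2\exp\Big(-\frac{l_{\min}U^2}{32R^2\mathsf h^2}\Big).$$

Take a union bound over the $|\mathbb A^1|$ inputs of the given context and apply (A5). $\square$

**Intuitive Analysis.** Eq. (1) says that each learned prediction is at least as close to the sample mean as the true mean is. The prediction therefore lies between $\mu$ and $2\bar G-\mu$. This interval does not depend on the network class, which is why no measure of the class's size is needed.
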